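\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\X}{\mathcal{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\se}{\sigma_\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{proposition}{Proposition}

\title{A short proof of the likelihood bounds for mixed meta-models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the regression function of a mixed-effects model is expensive to evaluate,
it can be replaced by a Gaussian process emulator. Barbillon, Barth\'el\'emy and
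Samson defined three such mixed meta-models and bounded the resulting errors on
the likelihood, with one argument for the mean of the emulator and another for
its covariance. In this note, all their bounds are read from a single Taylor
inequality for the density of the noise. No determinant has to be estimated and
no maximum has to be located. The constants are explicit and valid for every
value of the residual variance. The same proof shows that the three meta-model
likelihoods agree up to the square of the interpolation error bound, uniformly
in the observations.
\end{abstract}

\section{Introduction}

Non-linear mixed models \citep{PB} describe longitudinal data through a
regression function which is often the solution of a differential equation.
Iterative estimation methods such as SAEM-MCMC \citep{KL} call this function
many times, so that in practice an approximation is used and the wrong
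likelihood is maximized. The effect of a numerical solver on the likelihood is
studied by \citet{DS} and, in a Bayesian setting, by \citet{CCD}.
\citet{BBS} use a Gaussian process emulator instead. They keep all of its
covariance, only the diagonal, or none of it, which gives the complete,
intermediate and simple mixed meta-models. Their main theoretical result
(Propositions 3 and 4 of their paper) bounds the distances between the
likelihoods of these models and of the exact one in terms of the design of
numerical experiments.

\medskip
Their proof has two separate parts. The first one treats the change of mean and
bounds a term $|1-e^{-w}|$ by a multiple of $|w|$. Since $w$ may be negative and
is inversely proportional to the residual variance, this step needs a correction
to be uniform in the parameters. The second one treats the change of covariance.
It asserts that two Gaussian densities with a common mean differ most at this
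mean, then compares a determinant with a trace, and finally linearizes a power.
The assertion is left unproved there, and it depends on the two covariance
matrices being ordered: it fails for distinct matrices with equal determinants.

\medskip
The closest later work that we know concerns Bayesian inverse problems, where
the normalizing constant plays the role of the likelihood and is estimated on the
way to a Hellinger bound on the posterior. \citet[proof of Theorem 4.2]{ST} treat
the change of mean by the Lipschitz property of the exponential and a difference
of squares. For that part alone, their argument is as short as ours. Random
emulators are covered in the same paper and by \citet[Section 3]{LST}, who go
from the likelihood to the misfit, and from the misfit to moments of the
emulation error. Absolute values are taken before averaging over the emulator.
Hence a term which is linear in the error and involves the residuals remains to
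be estimated, and the bounds are of first order.

\medskip
Our aim is to obtain the whole result of \citet{BBS} from one inequality. We
regard the exact, complete and intermediate models as the simple model plus a
perturbation, and we average a Taylor expansion of the noise density over this
perturbation \emph{before} taking absolute values. For the two random
perturbations the linear term vanishes and the remainder is bounded by a trace.
Thus the change of covariance needs no argument of its own, and its bound comes
out sharper. The ingredients are classical. Writing an inflated covariance as an
average over the emulator is standard \citep{HSTZ,RDH}. The cancellation of the
linear term goes back to \citet{Lin}, and it is used in the same form by
\citet{NS} for the Gaussian smoothing of a function with Lipschitz gradient. Our
contribution is only to observe that they suffice here.

\medskip
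Sections \ref{sec:mixed} to \ref{sec:three} define the mixed model, the emulator
and the three mixed meta-models. The bounds are stated in Section
\ref{sec:bounds} and commented on in Section \ref{sec:conclusion}. Their common
proof forms the Appendix.

\section{Mixed model and notations}\label{sec:mixed}

Individual $i=1,\dots,N$ is observed at times $t_{ij}$, $j=1,\dots,n_i$,
according to
\[
y_{ij}=f(x_{ij})+\se\,\varepsilon_{ij},\qquad
x_{ij}=(t_{ij},\psi_i)\in\R^{d+1},\qquad
\varepsilon_{ij}\sim_{iid}\mathcal N(0,1).
\]
The vector of individual parameters $\bpsi=(\psi_1,\dots,\psi_N)$ is independent
of the noise. Its distribution $\pi_\theta$ is indexed by the population
parameter $\theta=(\mu,\Omega,\se^2)$, with $\se>0$. The form of $\pi_\theta$
plays no role below.

Let $n=\sum_i n_i$ be the total number of observations, and let $\by=(y_{ij})$
and $\bff(\bpsi)=(f(x_{ij}))$, both in $\R^n$. We write $\varphi(\cdot\,;\Gamma)$
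for the density of $\mathcal N(0,\Gamma)$ on $\R^n$, and
$\varphi=\varphi(\cdot\,;\se^2I_n)$ for that of the noise. The exact likelihood
is
\begin{equation}\label{eq:exact}
p(\by;\theta)=\int\varphi\big(\by-\bff(\bpsi)\big)\,\pi_\theta(d\bpsi).
\end{equation}

\section{Meta-model}\label{sec:meta}

\subsection{Conditioned Gaussian process}

The emulator is built from a Gaussian process with mean
$\sum_l\hat\beta_lh_l$ and covariance $\hat\sigma^2K$. The regressors $h_l$ are
measurable and $K$ is a continuous, strictly positive definite correlation
function, so that $K(x,x)=1$. As in \citet{BBS}, $\hat\beta$, $\hat\sigma^2$ and
$K$ are plugged in and treated as known. Set $g=f-\sum_l\hat\beta_lh_l$.

For a design $D=\{x_1,\dots,x_{n_D}\}$, let $\Sigma_{DD}=(K(x_k,x_l))_{k,l}$,
$\Sigma_{xD}=(K(x,x_k))_k$ and $w(x)=\Sigma_{DD}^{-1}\Sigma_{xD}$. Conditioning
the process to agree with $f$ on $D$ gives the mean and covariance
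\begin{align*}
m_D(x)&=\sum_l\hat\beta_lh_l(x)+\sum_kw_k(x)\,g(x_k),\\
C_D(x,x')&=\hat\sigma^2\Big(K(x,x')-\sum_kw_k(x)\,K(x_k,x')\Big).
\end{align*}

\subsection{Kernel interpolation}

We rederive the usual power function estimate \citep{WS,Sch}. Let $\HK$ be the
reproducing kernel Hilbert space of $K$, so that $v(x)=\langle v,K_x\rangle$ for
$v\in\HK$, where $K_x=K(x,\cdot)$. As in \citet[Section 3.2]{BBS}, we assume
throughout that $g\in\HK$, which holds when $f$ and the $h_l$ lie in $\HK$. Put
\[
B=\|g\|_{\HK},\qquad R_x=K_x-\sum_kw_k(x)K_{x_k},\qquad P_D(x)=\|R_x\|_{\HK}.
\]
The equation $\Sigma_{DD}w(x)=\Sigma_{xD}$ says that $R_x$ is orthogonal to every
$K_{x_k}$. Thus $P_D(x)$ is the distance from $K_x$ to the span of the $K_{x_k}$,
and $P_D(x)^2=\langle R_x,K_x\rangle$. Since $f(x)-m_D(x)=\langle g,R_x\rangle$
and $\|K_x\|_{\HK}=1$, we get for every $x$
\begin{equation}\label{eq:power}
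|f(x)-m_D(x)|\le B\,P_D(x),\qquad C_D(x,x)=\hat\sigma^2P_D(x)^2,\qquad
P_D(x)\le1 .
\end{equation}

Let $\X\subset\R^{d+1}$ be the bounded domain of the design and
$a_D=\sup_{x\in\X}\min_k\|x-x_k\|$ its covering distance. We denote by $G_K$
\emph{any} function such that
\begin{equation}\label{eq:G}
\sup_{x\in\X}P_D(x)\le G_K(a_D)
\end{equation}
for the designs under consideration. The function $G_K$ of \citet{BBS}, taken
from \citet{Sch}, is introduced through this inequality, so our results hold with
it. No estimate from these papers is needed, even to know that $G_K$ can be
chosen to tend to $0$ at $0$. Indeed $P_D(x)\le\|K_x-K_{x_k}\|_{\HK}$ for each
$k$, so that for a radial kernel $K(x,x')=\rho(\|x-x'\|)$ one admissible choice
is $G_K(a)=\max_{0\le s\le a}\sqrt{2-2\rho(s)}$.

\section{Three mixed meta-models}\label{sec:three}

Let $\bmm_D(\bpsi)=(m_D(x_{ij}))\in\R^n$, let $\bC_D(\bpsi)$ be the $n\times n$
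matrix with entries $C_D(x_{ij},x_{i'j'})$, and let $\bLambda_D(\bpsi)$ be its
diagonal part. The complete, intermediate and simple mixed meta-models have the
respective likelihoods
\begin{align}
p_D(\by;\theta)&=\int\varphi\big(\by-\bmm_D(\bpsi);\,\se^2I_n+\bC_D(\bpsi)\big)
   \,\pi_\theta(d\bpsi),\label{eq:complete}\\
\bar p_D(\by;\theta)&=\int\varphi\big(\by-\bmm_D(\bpsi);\,
   \se^2I_n+\bLambda_D(\bpsi)\big)\,\pi_\theta(d\bpsi),\label{eq:inter}\\
\tilde p_D(\by;\theta)&=\int\varphi\big(\by-\bmm_D(\bpsi)\big)
   \,\pi_\theta(d\bpsi).\label{eq:simple}
\end{align}
When the $\psi_i$ are independent, \eqref{eq:exact}, \eqref{eq:inter} and
\eqref{eq:simple} factor over the individuals into the expressions of
\citet{BBS}.

\section{Distance between the likelihoods}\label{sec:bounds}

In this section, all the points $x_{ij}$ are assumed to lie in $\X$,
$\pi_\theta$-almost surely. This is the compact support hypothesis of
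\citet{BBS}. The first bound compares the exact model with the simple
meta-model.

\begin{proposition}\label{prop:simple}
Assume that $|f|\le M$ on $\X$. Then, for all $\by$ and $\theta$,
\[
|p(\by;\theta)-\tilde p_D(\by;\theta)|\le
\tilde C_y\,\frac{n}{\se^{n+2}}\,G_K(a_D),\qquad
\tilde C_y=\frac{B\,\big(\|\by\|_\infty+M+\frac32B\big)}{(2\pi)^{n/2}} .
\]
\end{proposition}

The second one compares the meta-models with each other.

\begin{proposition}\label{prop:complete}
Let $q_D$ be either $p_D$ or $\bar p_D$. Then, for all $\by$ and $\theta$,
\[
|q_D(\by;\theta)-\tilde p_D(\by;\theta)|\le
C\,\frac{n}{\se^{n+2}}\,\min\big\{G_K(a_D),\,G_K(a_D)^2\big\},\qquad
C=\frac{\hat\sigma^2}{2\,(2\pi)^{n/2}} .
\]
\end{proposition}

Proposition \ref{prop:simple} is Proposition 3 of \citet{BBS}, and the first term
of the minimum in Proposition \ref{prop:complete} gives their Proposition 4. Once
$f$ and the plug-in parameters are fixed, the constants depend on $\by$ only, and
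in particular neither on $\theta$ nor on $D$. The design need not be minimax. In
Proposition \ref{prop:complete}, the constant does not even depend on the
observed values, no bound on $f$ or $m_D$ is used, and the rate is squared.

\medskip
The usual consequence for the estimators, in the spirit of \citet{DS}, follows.
Let $\Theta$ be a set of parameters on which $\se\ge\sigma_0>0$, and let $q_D$ be
any of the three approximate likelihoods. By the triangle inequality,
$|p-q_D|\le\delta_D:=(\tilde C_y+C)\,n\,\sigma_0^{-n-2}G_K(a_D)$ on $\Theta$. If
$\hat\theta$ and $\hat\theta_D$ maximize $p$ and $q_D$ over $\Theta$, then
\[
p(\by;\hat\theta)\le q_D(\by;\hat\theta)+\delta_D
\le q_D(\by;\hat\theta_D)+\delta_D\le p(\by;\hat\theta_D)+2\delta_D .
\]
Hence $\|\hat\theta_D-\hat\theta\|^2\le2\delta_D/c$ as soon as
$p(\by;\hat\theta)-p(\by;\theta)\ge c\,\|\theta-\hat\theta\|^2$ on $\Theta$ for
some $c>0$.

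\section{Concluding remarks}\label{sec:conclusion}

The proof uses a perturbation only through its mean and its expected squared
norm. This explains why the complete and intermediate meta-models obey the same
bound: the correlations between individuals, which make the complete model costly
to fit, do not affect the trace of its covariance matrix.

\medskip
The compact support hypothesis excludes exactly Gaussian random effects, but it
is easily removed. Suppose that $|f|\le M$ on the whole space, as is the case
with $M=\|f\|_{\HK}$ when $f\in\HK$. Then the estimates \eqref{eq:caseA} and
\eqref{eq:caseB} of the Appendix hold for every $\bpsi$. Since $P_D\le1$ outside
$\X$, integrating them gives both propositions for an arbitrary $\pi_\theta$,
with $\max_{i,j}\pi_\theta(x_{ij}\notin\X)$ added to the last factor of each
bound.

\section*{Appendix}
\subsection*{Proof of Propositions \ref{prop:simple} and \ref{prop:complete}}

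We first show that, for any $u\in\R^n$ and any square-integrable random vector
$V$ of $\R^n$,
\begin{equation}\label{eq:key}
\big|\E\,\varphi(u-V)-\varphi(u)\big|\le
\frac{|\langle u,\E V\rangle|+\frac12\E\|V\|^2}{(2\pi)^{n/2}\,\se^{n+2}} .
\end{equation}
Dividing $u$ and $V$ by $\se$, we may assume that $\se=1$. The function
$h(s)=e^{-\|u-sV\|^2/2}$ satisfies
\[
h'(0)=\langle u,V\rangle\,h(0),\qquad
h''(s)=\langle u-sV,V\rangle^2\,h(s)-\|V\|^2\,h(s).
\]
Since $ze^{-z/2}\le1$ for $z\ge0$, $h''(s)$ is the difference of two numbers in
$[0,\|V\|^2]$. By Taylor's formula, $|h(1)-h(0)-h'(0)|\le\frac12\|V\|^2$, and
therefore $|\E h(1)-h(0)-\langle u,\E V\rangle h(0)|\le\frac12\E\|V\|^2$. As
$0<h(0)\le1$, this proves \eqref{eq:key}.

\medskip
Now fix $\bpsi$ and take $u=\by-\bmm_D(\bpsi)$, so that $\varphi(u)$ is the
integrand of $\tilde p_D$.

For the constant vector $V=\bff(\bpsi)-\bmm_D(\bpsi)$, $\varphi(u-V)$ is the
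integrand of $p$. By \eqref{eq:power}, $|V_{ij}|\le BP_D(x_{ij})\le B$ and
$|u_{ij}|\le\|\by\|_\infty+M+B$. The numerator in \eqref{eq:key} is thus at most
\begin{equation}\label{eq:caseA}
B\,\big(\|\by\|_\infty+M+\tfrac32B\big)\sum_{i,j}P_D(x_{ij}).
\end{equation}

For $V\sim\mathcal N(0,\Gamma)$ with $\Gamma=\bC_D(\bpsi)$ or
$\Gamma=\bLambda_D(\bpsi)$, possibly singular, we have
$\E\,\varphi(u-V)=\varphi(u;\se^2I_n+\Gamma)$, because both sides, as functions
of $u$, are the continuous density of the sum of $V$ and an independent
$\mathcal N(0,\se^2I_n)$ vector. This is the integrand of $p_D$ or of $\bar p_D$.
Since $\E V=0$, the numerator in \eqref{eq:key} equals, by \eqref{eq:power},
\begin{equation}\label{eq:caseB}
\tfrac12\Tr\Gamma=\tfrac12\,\hat\sigma^2\sum_{i,j}P_D(x_{ij})^2 .
\end{equation}

The sums in \eqref{eq:caseA} and \eqref{eq:caseB} have $n$ terms, and
$P_D(x_{ij})\le\min\{1,G_K(a_D)\}$ by \eqref{eq:power} and \eqref{eq:G}.
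Integrating \eqref{eq:key} with respect to $\pi_\theta$ gives the two
propositions. \hfill$\Box$

\end{document}
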